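# What a Positive Memristive Gain Can Stabilize: An Exact Criterion for All-Pole Plants with Real Poles

Claude

*Autonomous unpublished manuscript*

**Abstract**—A memristive gain controller multiplies the error by a gain that can be varied but stays positive. We ask which plants such a controller can stabilize when the designer is free to choose its gain range and slew rate. We answer this for plants $b/p(s)$ of any order $N\ge3$ with $b>0$ and real poles. Let $R(h)$ be the largest modulus of a zero of the plant impulse-sampled with period $h$. The infimum of the achievable growth exponents is $\inf_{h>0}h^{-1}\log R(h)$, and stabilization is possible exactly when some sampled model is minimum phase. In particular, one unstable pole can always be stabilized and three never can. The criterion also decides output feedback stabilization of compact families of these plants under sufficiently slow drift. The key step shows that unequal sampling intervals cannot improve on the best equal ones. With complex poles, the formula holds in order three and can fail in order four.

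## I. Introduction

A memristive system [2] is a resistor whose value depends on an internal state. Saha, Pasumarthy and Khatavkar [1] used one to design an analog gain control (AGC) circuit that approximately realizes

$$\dot K=\alpha_kV_C(t),\qquad u=-Ky,\qquad K>0. \tag{1}$$

They applied it to uncertain all-pole plants through Reflective Gain Space Search (RGS), which sweeps $K$ back and forth until a Lyapunov function decreases. Their stability condition [C1] requires each frozen plant to have a stabilizing constant gain. The circuit (1) can do more than search for such a gain, and it is natural to ask how much more.

Two lines of work bear on this question.

**1) Stabilization by a varying gain.** Switching among output gains can succeed where each constant gain fails [3]. For gains of unrestricted sign, second-order plants are characterized in [4], and sufficient conditions in higher order are given in [5]. Brockett's problem [6] concerns gains that depend on time alone, again with no sign restriction.

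**2) Obstructions valid for all nonnegative gains.** The instability circle criterion [7] and its shifted versions in dominance theory [8] give sufficient conditions for every such gain to fail. A real-pole plant under (1) is also a cyclic negative feedback system [9], hence 2-positive [10]. That theory supplies invariant cones, but not the least growth rate inside them.

To our knowledge, no necessary and sufficient condition has been given for a nonnegative gain in arbitrary order.

**What can a positive gain stabilize?** For all-pole plants with real poles and order at least three, we show that the optimal exponent is

$$\inf_{h>0}\ \frac1h\log R(h),$$

where $R(h)$ is the largest modulus of a sampled zero. As in [1], the gain range is an output of the design. The lower bound holds even for a controller that knows the plant and its state. Every larger exponent is achieved by (1) using measurements of $y$ alone. Already in order four, this bound can be strictly stronger than every shifted circle criterion.

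Sampled zeros [11] arise because a short gain pulse acts as an impulse. A pulse placed just before or just after a zero crossing of $y$ can have either effect on the plant, although the gain is positive. The limiting outputs are splines that vanish at their knots, which were studied in [12], [13]. The main work is to prove that equally spaced knots are best, and that gains other than pulses do no better.

Section II introduces the sampled zeros. Section III proves the lower bound, and Section IV constructs the controller and states the criterion. Section V gives examples, including the actuator of [1].

## II. Plant and Sampling Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $r(\cdot)$ is the spectral radius, $e_i$ is a coordinate vector and $\mathbf 1$ is a vector of ones. Inequalities between vectors or matrices, and the operations $\max$ and $\min$ on vectors, are entrywise. "Positive" means that all entries are strictly positive. We write $D=d/dt$.

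### A. Plant and Optimal Exponent

We use the plant model of [1],

$$y^{(N)}=a_1y+a_2\dot y+\dots+a_Ny^{(N-1)}+bu, \tag{2}$$

with $b>0$ and $N\ge3$. Put $\theta=(a_1,\dots,a_N,b)$ and $p(s)=s^N-a_Ns^{N-1}-\dots-a_1$. For a single time-invariant plant we absorb $b$ into $K$ and write

$$\dot x=(A-K(t)BC)x,\qquad B=e_1,\qquad C=e_N^T. \tag{3}$$

The *phase coordinates* $x=(y^{(N-1)},\dots,y)$ have this form.

A gain is *admissible* if it is nonnegative and locally integrable. The plant is *stabilizable* if, for each $x(0)$, some admissible gain gives $x(t)\to0$. The *optimal exponent* $\rho$ is the infimum of all $\sigma$ such that, for each $x(0)$, some admissible gain gives $\|x(t)\|=O(e^{\sigma t})$. The gain may depend on $x(0)$, so these definitions cover every feedback law for $V_C$.

### B. Sampled Zeros

Let $E(t)=e^{At}$ and $g(t)=CE(t)B$. The numerator of the plant impulse-sampled with period $h>0$ is

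$$q_h(z)=\det(zI-E(h))\,C(zI-E(h))^{-1}B. \tag{4}$$

It depends only on $p$ and $h$. Since $CB=0$, for large $|z|$ we have

$$C(zI-E(h))^{-1}B=\sum_{n\ge1}g(nh)z^{-n-1}.$$

Thus $q_h$ has degree $N-2$ and leading coefficient $g(h)$ whenever $g(h)\neq0$. Let $R(h)$ be the largest modulus of its roots, and define

$$\mu=\inf_{h>0,\ g(h)\ne0}\ \frac1h\log R(h). \tag{5}$$

The sampled model is *minimum phase* if $R(h)<1$.

Put $J=\{2,\dots,N-1\}$. Define a matrix $W(h)$ indexed by $J\times J$, and a projection $\Pi_h$, by

$$W_{ij}=E_{i1}E_{Nj}-E_{ij}E_{N1},\qquad \Pi_h=I-\frac{BCE(h)}{g(h)}.$$

The projection applies the impulse that makes the output vanish $h$ time units later.

**Lemma 1:** *If $g(h)\ne0$, then $R(h)=r(E(h)\Pi_h)=r(W(h))/|g(h)|$.*

*Proof:* The matrix $E\Pi_h$ has zero first column and zero last row, and its $J\times J$ block is $-W/g$. This gives the second equality. By the matrix determinant lemma, its characteristic polynomial is

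$$\det(zI-E)\Big(1+\frac{CE(zI-E)^{-1}EB}{g(h)}\Big)=\frac{z^2q_h(z)}{g(h)},$$

which gives the first. ∎

### C. Real Poles

Suppose $p$ has real roots $\lambda_1\ge\dots\ge\lambda_N$. We then use the *cascade coordinates*

$$\dot x_1=\lambda_1x_1+u,\qquad \dot x_i=\lambda_ix_i+x_{i-1}\ \ (i\ge2),\qquad y=x_N. \tag{6}$$

For $t>0$, the matrix $E(t)$ is lower triangular with $E_{ij}(t)>0$ for $i\ge j$. In particular $g(t)>0$.

**Lemma 2:** *For real poles, $\lambda_3\le\mu\le\lambda_2$.*

*Proof:* See Appendix A. ∎

Recall the second compounds, defined by $X^{(2)}(v\wedge w)=Xv\wedge Xw$ and $X^{[2]}(v\wedge w)=Xv\wedge w+v\wedge Xw$. If $\dot\Phi=X\Phi$, then $\frac{d}{dt}\Phi^{(2)}=X^{[2]}\Phi^{(2)}$. In the basis $e_i\wedge e_j$, $i<j$, and with $e_{N+1}=0$,

$$A^{[2]}(e_i\wedge e_j)=(\lambda_i+\lambda_j)\,e_i\wedge e_j+e_{i+1}\wedge e_j+e_i\wedge e_{j+1}. \tag{7}$$

Hence the entry of $E^{(2)}(h)$ leading from $(i,j)$ to $(i',j')$ is positive if $i'\ge i$ and $j'\ge j$, and is zero otherwise.

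For $j\in J$, let $U$ map $e_j$ to $e_1\wedge e_j$. Let $V$ read off the coefficients of $e_i\wedge e_N$ for $i\in J$. Then

$$(-BC)^{[2]}=UV\ge0,\qquad W(h)=VE^{(2)}(h)U, \tag{8}$$

and $W(h)$ is positive. The signs in (7) and (8) express the 2-positivity studied in [10].

## III. Limit of Positive Gain Control

Throughout this section the poles are real and the coordinates are (6).

### A. Equal Sampling Intervals Are Extremal

For positive $h_1,\dots,h_n$, define

$$F(h_1,\dots,h_n)=\log\,[W(h_n)\cdots W(h_1)]_{22}.$$

**Lemma 3:** *$F$ is submodular: for all $v,w\in(0,\infty)^n$,*

$$F(\min(v,w))+F(\max(v,w))\le F(v)+F(w).$$

*Proof:* The quantity $e^F$ is an integral over noncolliding paths, to which a correlation inequality applies. The full argument is in Appendix B. ∎

**Theorem 1:** *For real poles and all $h_1,\dots,h_n>0$,*

$$r\big(W(h_n)\cdots W(h_1)\big)\ \ge\ \prod_{k=1}^n r(W(h_k)). \tag{9}$$

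*Proof:* We use the rearrangement principle of Lorentz [14]. Fix $m\ge1$. Form vectors $v^1,\dots,v^n$ of length $mn$ by repeating each of the $n$ cyclic shifts of $(h_1,\dots,h_n)$ a total of $m$ times. In every coordinate, these vectors carry the same multiset $\{h_1,\dots,h_n\}$.

By Lemma 3, replacing two of the vectors by their minimum and maximum does not increase $\sum_kF(v^k)$. Apply these replacements in the order of the comparisons in bubble sort. This sorts all coordinates simultaneously and ends with $n$ constant vectors. Therefore

$$\sum_{k=1}^nF(v^k)\ \ge\ \sum_{k=1}^n\log\,[W(h_k)^{mn}]_{22}.$$

For a positive matrix $X$, Perron's theorem gives $m^{-1}\log[X^m]_{22}\to\log r(X)$. Cyclic shifts of a product have the same spectral radius. Dividing by $mn$ and letting $m\to\infty$ gives (9). ∎

*Remark 1:* Under periodic sampling with intervals $h_1,\dots,h_n$, the zero dynamics over one period is the product of the matrices $-W(h_k)/g(h_k)$. By (9), its spectral radius is at least $\prod_kR(h_k)$. So a periodic pattern can be minimum phase only if one of its intervals already is.

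### B. Arbitrary Nonnegative Gains

We now expand the closed loop in powers of the gain. Theorem 1 lets us compare, term by term, the growth of areas under negative feedback with the growth of lengths under positive feedback.

**Theorem 2:** *Suppose the poles are real and $x(0)$ is positive in the coordinates (6). There is $c>0$ such that every admissible gain gives*

$$\|x(t)\|\ge ce^{\mu t}\qquad\text{for all }t\ge0.$$

*Proof:* Choose $\tau>0$ so small that $v=E(-\tau)x(0)$ is positive. Fix $K$ and $t$. Let $\Phi$ and $\Phi_+$ be the transition matrices over $[0,t]$ of $A-KBC$ and $A+KBC$, respectively. Set

$$\Psi=E(\tau)\Phi E(\tau),\qquad\Psi_+=E(\tau)\Phi_+E(\tau),\qquad T=t+2\tau.$$

These are the transition matrices over $[0,T]$ for the gain $\tilde K$ obtained by padding $K$ with zero on both sides.

Iterating the variation of constants formula and using (8) gives the convergent series

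$$V\Psi^{(2)}U=\sum_{n\ge1}\int W(h_n)\cdots W(h_1)\,d\nu_n,$$

$$C\Psi_+B=\sum_{n\ge1}\int g(h_n)\cdots g(h_1)\,d\nu_n.$$

Here $0=t_0<t_1<\dots<t_n=T$, $h_k=t_k-t_{k-1}$, and $d\nu_n=\prod_{k=1}^{n-1}\tilde K(t_k)\,dt_k$ is a nonnegative measure. The terms with $n=1$ are $W(T)$ and $g(T)$. The same expansions show that $\Psi^{(2)}\ge0$ and $|\Phi|\le\Phi_+$ entrywise.

The sum of the entries of a nonnegative matrix is at least its spectral radius. Theorem 1, Lemma 1 and (5) therefore give

$$\mathbf 1^TW(h_n)\cdots W(h_1)\mathbf 1\ge\prod_kg(h_k)R(h_k)\ge e^{\mu T}\prod_kg(h_k).$$

Integrating and summing, we obtain

$$\mathbf 1^TV\Psi^{(2)}U\mathbf 1\ge e^{\mu T}C\Psi_+B. \tag{10}$$

Let $v_{\min}$ be the least entry of $v$. Since $B\wedge v\ge v_{\min}U\mathbf 1$, inequality (10) implies

$$v_{\min}e^{\mu T}C\Psi_+B\le\mathbf 1^TV(\Psi B\wedge\Psi v)\le\sqrt N\,\|\Psi B\|\,\|\Psi v\|. \tag{11}$$

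Put $w=\Phi_+E(\tau)B$, which is nonnegative and nonzero, and put $\gamma=\min_jE_{Nj}(\tau)>0$. Then

$$C\Psi_+B\ge\gamma\|w\|,\qquad\|\Psi B\|\le\|E(\tau)\|\,\|w\|,\qquad\Psi v=E(\tau)x(t).$$

Substituting in (11) and cancelling $\|w\|$ yields

$$\|x(t)\|\ge\frac{\gamma\,v_{\min}e^{2\mu\tau}}{\sqrt N\,\|E(\tau)\|^2}\,e^{\mu t}.$$

The constant depends on neither $K$ nor $t$. ∎

*Remark 2:* The expansion also gives $\Phi^{(2)}\ge E^{(2)}(t)$, so $\|\Phi\|^2\ge e^{(\lambda_1+\lambda_2)t}$. A nonnegative gain schedule fixed in advance therefore cannot stabilize a plant with $\lambda_1+\lambda_2\ge0$. Example 2 shows that a gain chosen by feedback sometimes can.

## IV. Control Strategy

We first establish a finite-time property and then convert it into a controller of the form (1).

**[S$_\sigma$]** *For every $x(0)$ and every $\eta>0$, there are $T>0$ and an admissible gain such that $\|x(T)\|<\eta e^{\sigma T}$.*

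### A. Gain Pulses

A *pulse* of area $\kappa\ge0$ is the jump $x\mapsto x-\kappa BCx$. Since $(BC)^2=0$, it is the limit of the gain $\kappa/\epsilon$ applied for time $\epsilon\to0$. We may therefore use finitely many pulses when verifying [S$_\sigma$]. Between pulses the gain is zero.

**Lemma 4:** *For real poles, [S$_\sigma$] holds for every $\sigma>\mu$.*

*Proof:* Use the coordinates (6), and let $x(0)\ne0$. By observability we can wait until $y\ne0$, and by symmetry we may assume $y<0$. A pulse followed by one time unit gives the state $E(1)x+\kappa|y|E(1)B$, which is positive for large $\kappa$.

Choose $h$ with $R(h)<e^{\sigma h}$. At a positive state $x$, apply the pulse of area

$$\kappa=\frac{CE(h)x}{g(h)\,Cx}>0. \tag{12}$$

It produces $\Pi_hx$. After time $h$, the state $x'=E(h)\Pi_hx$ satisfies $x'_N=0$ and

$$x_i'=-\frac1{g(h)}\sum_{j=2}^N(E_{i1}E_{Nj}-E_{ij}E_{N1})\,x_j<0\qquad(i<N).$$

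The inequality holds because each bracket is a positive entry of $E^{(2)}(h)$. Hence $-E(\epsilon)x'$ is positive for every $\epsilon>0$.

Thus $L=E(h+\epsilon)\Pi_h$ maps each of the open positive and negative orthants into the other. On both, it is realized by the pulse (12), so it can be applied repeatedly. By Lemma 1 and continuity, $r(L)<e^{\sigma(h+\epsilon)}$ for small $\epsilon$. Then $e^{-\sigma m(h+\epsilon)}L^mx\to0$, which proves [S$_\sigma$]. ∎

### B. Realization from the Output

In this subsection the poles may be complex, and we use phase coordinates. Let $\mathcal L$ be a compact set of parameters $\theta$ with $b>0$, and let $\mathcal Z=\mathcal L\times\{x:\|x\|=1\}$.

As a probe we use one back-and-forth scan of the kind used in RGS:

$$K_0(t)=2-|t-1|,\qquad0\le t\le2.$$

For $z=(\theta,x)\in\mathcal Z$, let $Y(z)$ be the resulting output of the frozen plant, normalized in $L^2[0,2]$. The map $Y$ is well defined and continuous.

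**Lemma 5:** *$Y$ is injective.*

*Proof:* Suppose $Y(z)=Y(\tilde z)$. The two outputs are positive multiples of one another. Their initial states have unit norm, so the states and the outputs coincide. The common output satisfies $p(D)y=-bK_0y$ and $\tilde p(D)y=-\tilde bK_0y$. Hence $(\tilde bp-b\tilde p)(D)y=0$.

If this polynomial were nonzero, then $y$ and $K_0y=-p(D)y/b$ would both be analytic. The identity $K_0y=(1+t)y$ would extend from $[0,1]$ to $[0,2]$, forcing $y\equiv0$. Thus $\tilde bp=b\tilde p$. Since $p$ and $\tilde p$ are monic, $\theta=\tilde\theta$. ∎

The next lemma is a finite covering argument of the type introduced in switching adaptive control [15].

**Lemma 6:** *Suppose every plant in $\mathcal L$ satisfies [S$_\sigma$]. Then there are constants $0<k_m<k_M$ and $\delta,c>0$, and a causal rule generating a uniformly bounded $V_C$ from $y$, with the following property. Starting from $K(0)=1$, the gain in (1) stays in $[k_m,k_M]$, and*

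$$\|x(t)\|\le ce^{\sigma t}\|x(0)\|$$

*for every parameter path $\theta(t)\in\mathcal L$ with Lipschitz constant at most $\delta$.*

*Proof:* For $z\in\mathcal Z$, apply [S$_\sigma$] to the state at the end of the probe. This gives a gain $K_z$ on an interval $[0,T_z]$ that extends $K_0$ and satisfies

$$\|x(T_z)\|<\tfrac12e^{\sigma T_z}. \tag{13}$$

The final state depends continuously on the gain in $L^1$. We may therefore take $K_z$ positive, continuous and piecewise linear, with $K_z(T_z)=1$.

By Lemma 5 and compactness, $Y$ is a homeomorphism onto its image. So there is $\epsilon_z>0$ such that $K_z$ also achieves (13) for every $z'$ with $\|Y(z')-Y(z)\|<3\epsilon_z$. Cover $Y(\mathcal Z)$ by finitely many balls with centres $Y_i=Y(z_i)$ and radii $\epsilon_i=\epsilon_{z_i}$. Write $T_i=T_{z_i}$.

The controller repeats the following cycle.

1. Apply $K_0$ and form the normalized measured output $\hat y$.
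2. Select the first $i$ with $\|\hat y-Y_i\|<2\epsilon_i$. If the output is zero or no index qualifies, take $i=1$.
3. Apply the remainder of $K_{z_i}$.

Suppose a cycle starts at $t_0$ with $x(t_0)\ne0$, and let $z=(\theta(t_0),x(t_0)/\|x(t_0)\|)$. For small $\delta$, Gronwall's inequality gives $\|\hat y-Y(z)\|<\min_i\epsilon_i$, uniformly in $z$. Hence some index qualifies, and the selected index satisfies $\|Y(z)-Y_i\|<3\epsilon_i$.

The frozen plant would therefore satisfy (13). Reduce $\delta$ so that, for each of the finitely many gains, drift changes the final state by at most $\frac12e^{\sigma T_i}\|x(t_0)\|$. Then

$$\|x(t_0+T_i)\|\le e^{\sigma T_i}\|x(t_0)\|.$$

Only finitely many waveforms are used. This gives the bounds on $K$ and $\dot K$, and bounds the growth within each cycle. ∎

### C. The Criterion

**Theorem 3:** *Consider plants (2) with $N\ge3$, $b>0$ and real poles.*

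1. *The optimal exponent is $\rho=\inf_{h>0}h^{-1}\log R(h)$.*
2. *The plant is stabilizable if and only if $R(h)<1$ for some $h>0$. This always holds if at most one pole is nonnegative. It never holds if three or more are, counting multiplicity.*
3. *Let $\mathcal L$ be a compact set of such plants. Some output feedback controller (1), with bounded gain and slew rate, exponentially stabilizes all sufficiently slow parameter paths in $\mathcal L$ if and only if each plant in $\mathcal L$ passes the test in 2). The period $h$ may depend on the plant.*

*Proof:* Theorem 2 gives $\rho\ge\mu$. Lemmas 4 and 6, applied to a single plant, give $\rho\le\mu$.

If $\mu<0$, the plant is stabilizable. If $\mu\ge0$, Theorem 2 gives initial states that no admissible gain brings to zero. By (5), $\mu<0$ exactly when $R(h)<1$ for some $h$. Lemma 2 gives the statements about pole counts.

In 3), necessity follows by taking constant paths. For sufficiency, $\mu$ is an infimum of continuous functions of $\theta$, so it is upper semicontinuous and attains its maximum on $\mathcal L$. Choose $\sigma$ with $\max_{\mathcal L}\mu<\sigma<0$, and apply Lemmas 4 and 6. ∎

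### D. Third-Order Plants with Arbitrary Poles

**Theorem 4:** *Let $N=3$ and $b>0$, and let $\bar\lambda$ be the mean of the poles, which may be complex. With $\sup\emptyset=-\infty$,*

$$\rho=\mu=\sigma^*:=\sup\{\sigma\le\bar\lambda:\ p(\sigma)\ge0\}.$$

*For real poles this equals $\min(\lambda_2,\bar\lambda)$.*

*Proof:* We show that $\sigma^*\le\rho\le\mu\le\sigma^*$.

*First inequality.* Let $\sigma\le\bar\lambda$ satisfy $p(\sigma)\ge0$, and put $y=e^{\sigma t}w$. Then

$$w'''+c_2w''+c_1w'+(c_0+K)w=0,$$

where $c_2=3(\sigma-\bar\lambda)\le0$ and $c_0=p(\sigma)\ge0$. We use a classical identity for third-order equations (see [16]). The form $H=w'^2-2ww''-2c_2ww'-c_1w^2$ satisfies

$$H'=-2c_2w'^2+2(c_0+K)w^2\ge0.$$

So $H(0)>0$ forces $\|x(t)\|\ge ce^{\sigma t}$ for some $c>0$.

*Second inequality.* Use phase coordinates, and suppose $g(h)\ne0$ and $0<R(h)<e^{\sigma h}$. From a nonzero state, wait until $y\ne0$. Apply (12) with a small $\epsilon$ in place of $h$. The area is positive, and after time $\epsilon$ the output has a zero with slope asymptotic to $-2y/\epsilon$. This zero is therefore simple.

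At a simple zero, a jump of $\ddot y$ of either sign is a limit of pulses placed just before or just after the zero. Apply the jump $\Pi_h$. After time $h$ there is another zero, whose slope has been multiplied by $-W/g=\pm R(h)\ne0$. The step can thus be repeated, and $m$ steps apply $(E(h)\Pi_h)^m$.

Replace these $m$ jumps by pulses, starting with the last. At each replacement, make the error small relative to the later pulses already fixed. Lemma 1 then gives [S$_\sigma$], and Lemma 6 gives $\rho\le\sigma$.

Evaluating (4) at $z=0$ gives

$$R(h)=e^{3\bar\lambda h}\,|g(-h)/g(h)|. \tag{14}$$

The zeros of $R$ are therefore isolated, and nearby periods cover the case $R(h)=0$. Hence $\rho\le\mu$.

*Third inequality.* Since $g(t)=\frac12t^2(1+\bar\lambda t+O(t^2))$, letting $h\to0$ in (14) gives $\mu\le\bar\lambda$. For real poles, $\sigma^*=\min(\lambda_2,\bar\lambda)$, and Lemma 2 finishes the proof.

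Otherwise the poles are $\lambda$ and $\alpha\pm\mathrm i\omega$, with $\omega>0$. If $\lambda\le\alpha$, then $\sigma^*=\bar\lambda$ and we are done. If $d=\lambda-\alpha>0$, then

$$g(t)=\frac{e^{\alpha t}}{d^2+\omega^2}\Big(e^{dt}-\cos\omega t-\frac d\omega\sin\omega t\Big).$$

This is positive for $t>0$ and vanishes at some $t<0$. By (14), $\mu=-\infty$. ∎

## V. Examples

**Example 1 (Electrostatic actuator with a slow sensor).** The parallel plate actuator of [1], linearized at two thirds of its gap, has denominator $s^2+ds-a$ with $d\approx5.97$ and $80\le a\le167$. Suppose the sensor adds first-order lags $\tau_1,\dots,\tau_n>0$. The denominator becomes

$$(s^2+ds-a)\prod_i(1+\tau_is).$$

Its coefficient of $s$ is $d-a\sum_i\tau_i$, and a constant gain does not change it. If the total lag is at least 36 ms, this coefficient is negative for $a=167$. No constant gain then stabilizes that plant, and [C1] fails.

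However, every plant in the family has real poles, exactly one of which is nonnegative. For any fixed lags, Theorem 3 gives a controller (1) that stabilizes the linearized family under sufficiently slow drift.

**Example 2 (Two unstable poles).** Let $p(s)=(s-\lambda)^2(s+1)^2$ with $\lambda\ge0$.

*Step 1 (Normalize):* Shifting and scaling $s$ reduces $p$ to $p_0=(s^2-1)^2$. If $\mu_0$ is the exponent of $p_0$, then

$$\rho=\tfrac12(\lambda-1)+\tfrac12(\lambda+1)\mu_0.$$

*Step 2 (Sample):* For $p_0$ we have $g(t)=\frac12(t\cosh t-\sinh t)$ and

$$q_h(z)=g(h)(z^2+1)+(\sinh h\cosh h-h)z.$$

*Step 3 (Minimize):* It follows that

$$\mu_0=\inf_{h>0}\frac1h\operatorname{arcosh}\frac{\sinh h\cosh h-h}{h\cosh h-\sinh h}.$$

Numerically, $\mu_0\approx0.7207$, reached near $h=4.5$. The plant is stabilizable exactly when

$$\lambda<\frac{1-\mu_0}{1+\mu_0}\approx0.1623.$$

*Step 4 (Compare):* The shifted circle criterion for nonnegative gains requires $\operatorname{Re}p_0(\sigma+\mathrm i\omega)\ge0$ for all $\omega$. This holds exactly when $|\sigma|\le1/\sqrt2\approx0.7071$. That criterion therefore says nothing for $\lambda<3-2\sqrt2\approx0.1716$. By Remark 2, a schedule fixed in advance fails for every $\lambda\ge0$.

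**Example 3 (The real-pole hypothesis cannot be dropped).** Let $p(s)=(s^2+1)(s^2+4)$. Here $g$ is odd and $\det E(h)=1$, so $q_h(0)=g(h)$. Whenever $g(h)\neq0$, the two sampled zeros have product one. Hence $\mu\ge0$.

Nevertheless, the damping method of [17] stabilizes this plant. The matrix $A_1=A-BC$ has distinct imaginary eigenvalues, so $A_1^TP+PA_1=0$ for some positive definite $P$. Put $\xi=(Cx)(B^TPx)$ and $K=1+\tanh\xi>0$. Then

$$\frac d{dt}x^TPx=-2\xi\tanh\xi\le0.$$

On a trajectory with $\xi\equiv0$ we have $x(t)=e^{A_1t}x(0)$. By analyticity, either $Ce^{A_1t}x(0)$ or $B^Te^{-A_1^Tt}Px(0)$ vanishes identically. Observability or controllability then gives $x(0)=0$.

By LaSalle's principle, all trajectories tend to zero. So [S$_0$] holds, and each unit initial state can be halved in norm in finite time. Covering the unit sphere by finitely many such gains gives $\rho<0\le\mu$.

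## VI. Discussion

For all-pole plants with real poles, what the memristive AGC can stabilize is decided by a minimization over one sampling period. The answer includes plants that have no stabilizing constant gain, and even plants that have no stabilizing preset schedule.

From the *circuit standpoint*, Lemma 6 is an existence result. We have not bounded the gain ratio $k_M/k_m$, the slew rate, the tolerated drift or the number of stored waveforms. A physical memristor limits the gain ratio. Theorem 2 remains a valid obstruction under any such limit, but we do not know the exact exponent for a prescribed range.

From the *control standpoint*, the next cases are plants with zeros, and plants of order at least four with complex poles. Example 3 shows that the latter need a different formula.

## Appendix A. Proof of Lemma 2: Position of the Exponent

*Upper bound.* The largest eigenvalue of $A^{[2]}$ is $\lambda_1+\lambda_2$. By (8),

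$$r(W(h))\le c(1+h)^{N^2}e^{(\lambda_1+\lambda_2)h}.$$

The function $e^{-\lambda_1h}g(h)=\int_0^he^{-\lambda_1s}E_{N2}(s)\,ds$ is positive and increasing. Lemma 1 with $h\to\infty$ gives $\mu\le\lambda_2$.

*Lower bound.* Adding a constant $a$ to all poles multiplies $R(h)$ by $e^{ah}$, so we may assume $\lambda_3=0$. The value $R(h)$ does not depend on the order of the stages in (6), and $W(h)$ is positive for every order. Use the order $\lambda_1,0,\lambda_2,\lambda_4,\dots,\lambda_N$.

Then $f(t)=E_{21}(t)=\int_0^te^{\lambda_1s}ds$ is convex with $f(0)=0$. The function $\varphi=E_{N3}$ is nonnegative. It is also nondecreasing, because $\dot\varphi=\lambda_2\varphi+E_{N4}\ge0$, where the last term is absent if $N=3$. Convexity and Chebyshev's integral inequality give

$$g(h)=\int_0^hf(h-s)\varphi(s)\,ds\le f(h)\int_0^h\Big(1-\frac sh\Big)\varphi(s)\,ds\le\frac{f(h)}2\int_0^h\varphi(s)\,ds.$$

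Since $E_{N2}(h)=\int_0^h\varphi$ and $E_{22}=1$, we obtain

$$r(W(h))\ge W_{22}(h)=f(h)\int_0^h\varphi-g(h)\ge g(h).$$

Thus $R(h)\ge1$ for all $h$, and $\mu\ge0=\lambda_3$. ∎

## Appendix B. Proof of Lemma 3: Submodularity in the Sampling Intervals

We use the four functions theorem of Ahlswede and Daykin [18], in the continuous form given by Karlin and Rinott [19]:

*If nonnegative integrable functions on $\mathbb R^d$ satisfy $f_1(s)f_2(s')\le f_3(\max(s,s'))\,f_4(\min(s,s'))$ for all $s,s'$, then $\int f_1\int f_2\le\int f_3\int f_4$.*

**Step 1 (Path integral).** We represent minors by noncolliding paths, as in Karlin and McGregor [20]. Read $e_i\wedge e_j$ as two tokens at sites $i<j$. By (7), an off-diagonal transition advances one token to an empty adjacent site, with weight one.

Expand $e^{hA^{[2]}}$ about its diagonal part. This expresses $W_{ij}(h)$ as an integral, over the move times, of all histories from $(1,j)$ to $(i,N)$. The integrand is

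$$\exp\Big(\sum_{\text{tokens}}\ \sum_{l}\lambda_l\cdot(\text{time spent at site }l)\Big). \tag{15}$$

Different orders of the moves correspond to disjoint regions of integration.

Now take $t_0<\dots<t_n$ with $t_k-t_{k-1}=h_k$, and concatenate these histories. Label the tokens $0,\dots,n$ as follows.

- Token $0$ starts at site 2 at time $t_0$.
- Token $k\ge1$ enters site 1 at time $t_{k-1}$.
- Token $k\le n-1$ is removed from site $N$ at time $t_{k+1}$.
- Token $n$ ends at site 2 at time $t_n$.

The sums in the matrix product run over the position, in $J$, of token $k$ at time $t_k$.

Let $s_{k,l}$ be the time at which token $k$ moves from site $l$ to site $l+1$. The index ranges are $2\le l\le N-1$ for $k=0$, then $1\le l\le N-1$ for $0<k<n$, and $l=1$ for $k=n$. Up to a null set, the histories are exactly the solutions of

$$\begin{gathered}t_0<s_{0,2},\qquad t_{k-1}<s_{k,1}<t_k,\qquad t_k<s_{k,N-1}<t_{k+1},\\ s_{k,l}<s_{k,l+1},\qquad s_{k-1,l+1}<s_{k,l},\end{gathered} \tag{16}$$

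where each condition is imposed whenever its variables exist. The last condition prevents collisions.

Let $f(t,s)$ be the weight (15) times the indicator of (16). Then

$$Z(t):=e^{F(h_1,\dots,h_n)}=\int f(t,s)\,ds.$$

**Step 2 (Correlation).** Every condition in (16) says that one coordinate of $(t,s)$ is smaller than another. The solution set is therefore closed under entrywise minimum and maximum. The exponent in (15) is linear in $(t,s)$. Hence

$$f(t,s)f(t',s')\le f(\max(t,t'),\max(s,s'))\,f(\min(t,t'),\min(s,s')).$$

Applying the four functions theorem in $s$ gives

$$Z(t)Z(t')\le Z(\max(t,t'))\,Z(\min(t,t')). \tag{17}$$

**Step 3 (From times to intervals).** Let $t$ have interval vector $\mathbf h$. Fix $1\le a<b\le n$ and $\epsilon,\eta>0$. Form $t'$ by subtracting $\epsilon$ from each $t_k$ with $k<a$ and adding $\eta$ to each $t_k$ with $k\ge b$.

The interval vectors of $t'$, $\min(t,t')$ and $\max(t,t')$ are $\mathbf h+\epsilon e_a+\eta e_b$, $\mathbf h+\epsilon e_a$ and $\mathbf h+\eta e_b$, respectively. So (17) becomes

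$$F(\mathbf h+\epsilon e_a+\eta e_b)-F(\mathbf h+\eta e_b)\le F(\mathbf h+\epsilon e_a)-F(\mathbf h).$$

Thus an increment of $F$ in one coordinate is nonincreasing in every other coordinate.

Pass from $\min(v,w)$ to $v$ by raising one coordinate at a time. The same steps lead from $w$ to $\max(v,w)$, with the remaining coordinates at least as large. Summing the increments gives

$$F(\max(v,w))-F(w)\le F(v)-F(\min(v,w)),$$

which is the assertion. ∎
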